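# Testing Whether Targeted Prevention Beats the Base Cost: Sharp Sample Sizes for Rare Infections

Claude

*Autonomous unpublished manuscript*

## Abstract

Before adopting a machine-learning scheme to prevent infections, a hospital must decide whether any scheme can beat the base cost of treating no one or everyone. For features with $k$ values and a small, known infection rate $\pi$, the bounds of Sanabria and Yao (2019) settle this with order $k/\pi$ records. We determine how far that number can be reduced. Suppose treating everyone costs a fixed multiple $\gamma>1$ of treating no one, and we must tell no saving from a saving of at least a fixed fraction $\epsilon$. We give explicit thresholds $1=\epsilon_1>\epsilon_2>\cdots$, depending on $\gamma$, such that for $\epsilon_r<\epsilon<\epsilon_{r-1}$ and large $k$ the optimal number of records has order
$$\frac{k}{(1-\pi)\ln(1+\pi k^{1/r})},$$
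uniformly in $\pi$. So when $\pi\le k^{-1/r}$, order $k^{1-1/r}$ infections are necessary and sufficient, although learning a scheme that collects a fixed saving takes order $k$. If instead $\gamma<1$ is fixed and $\pi\le 1/2$, the decision takes order $k/\ln k$ infections for every fixed $\epsilon$.

**Keywords:** Cost Sensitive Learning, Class Imbalance, Distribution Testing, Minimax Lower Bounds, Moment Problems.

## 1 Introduction

Healthcare associated infections are rare and expensive, while preventive measures are cheap. Sanabria and Yao (2019) model the choice of whom to treat as classification with asymmetric costs. They recommend a scheme only if it improves on the *base cost*, the cost of the better of the two blanket policies. Their confidence bounds serve to make this comparison, and they close by asking how much these bounds can be improved.

### 1.1 Learning a Scheme and Knowing That One Exists

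With $k$ patient profiles, their bounds become informative once the records contain order $k$ infections. This order is unavoidable if the goal is to produce a good scheme (Section 2). The comparison with the base cost asks less: whether there is anything to be saved at all. Since infections are the scarce part of the data, we ask how many of them this question needs.

### 1.2 A Staircase of Sample Sizes

Let treating everyone cost $\gamma>1$ times as much as treating no one. Put $\epsilon_1(\gamma):=1$ and, for $r\ge2$,
$$\frac1{\epsilon_r(\gamma)}:=\min_{t>0}\Big\{\coth^2 t\,\cosh^2((r-1)t)+\frac{\sinh^2((r-1)t)}{\gamma-1}\Big\}.\tag{1}$$
For fixed $\gamma$, a fixed relative saving $\epsilon\in(\epsilon_r,\epsilon_{r-1})$ and $\pi\le k^{-1/r}$, detection takes order $k^{1-1/r}$ infections. The exponent thus jumps through $1/2,\ 2/3,\ 3/4,\dots$ as $\epsilon$ decreases. For larger $\pi$, the uninfected records become the bottleneck. Theorem 1 covers the whole transition.

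### 1.3 Paper Outline and Contributions

Section 2 states the testing problem. Section 3 solves the moment problem behind (1) and builds a test. Section 4 proves the matching lower bound and collects the results in Theorem 1. Section 5 tabulates the thresholds, and Section 6 concludes.

The optimal saving is a hockey-stick divergence between the two classes. The closest earlier work estimates it from order $k/\ln k$ samples of *each* class (Liu and Oh 2019, building on Jiao et al. 2018), which here means order $k/(\pi\ln k)$ records. Gilbert and McMillan (2018) prove a $k^{1-o(1)}$ lower bound for a related test with equal sample sizes. For $\gamma=1$ the problem is closeness testing, treated with unequal samples by Bhattacharya and Valiant (2015) and with tolerance by Canonne et al. (2022). Kong and Valiant (2018) show that for linear models the attainable accuracy can be estimated before a model can be learned. To our knowledge, the polynomial improvement for $\gamma>1$, the thresholds (1), and the sharp dependence on $\pi$ are new.

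We use several known ideas.

- The exponent $1-1/r$ is the cost of estimating an $r$-th power sum (Acharya et al. 2017).
- Moment matching with an atom just outside the null interval appears in Juditsky and Nemirovski (2002) and Blanchard et al. (2018).
- Hiding light profiles among heavier ones follows Valiant (2011).
- Our estimator of a reciprocal follows the polynomial methods of Orlitsky et al. (2016) and Wu and Yang (2019).

## 2 The Base-Cost Testing Problem

A record is a pair $(X,Y)\in\{1,\dots,k\}\times\{0,1\}$, where $Y=1$ denotes infection. The rate $\pi=\mathsf P(Y=1)\in(0,1)$ is known. The distributions
$$p_j=\mathsf P(X=j\mid Y=1),\qquad q_j=\mathsf P(X=j\mid Y=0)$$
are unknown. A needless treatment costs $K_0$ and a missed infection costs $K_1$. A scheme $\phi\in\{0,1\}^k$ has expected cost
$$\mathcal C(\phi)=K_1\pi\Big[1-\sum_j\phi_j(p_j-\gamma q_j)\Big],\qquad \gamma:=\frac{K_0(1-\pi)}{K_1\pi}.$$
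The base cost is $\bar K=\min\{K_0(1-\pi),K_1\pi\}$, and the best relative saving is $S:=1-\min_\phi\mathcal C(\phi)/\bar K$. Unless stated otherwise we take $\gamma>1$, so that
$$S=\sum_j(p_j-\gamma q_j)_+ .$$
Let $n^*$ be the least number of i.i.d. records from which some test, possibly randomized, decides
$$H_0:\ S=0\qquad\text{against}\qquad H_1:\ S\ge\epsilon\tag{2}$$
with both worst-case error probabilities at most $1/4$. We hold $\gamma$ and $\epsilon\in(0,1)$ fixed, so rarer infections go with a larger ratio $K_1/K_0$. The letter $C$ denotes constants depending only on $\gamma,\epsilon,r$, and $k$ is large in terms of these.

When $K_1^2\pi\ge K_0^2(1-\pi)$, inequality (33) of Sanabria and Yao says that the optimal training cost deviates from $\min_\phi\mathcal C(\phi)$ by more than $t$ with probability at most $2^{k+2}\exp(-nt^2/(2K_1^2\pi))$. Taking $t=\epsilon\bar K/3$ gives $n^*=O(k/\pi)$.

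A standard argument shows that this order is right for *learning* a scheme. Let $q$ be uniform, and let $p$ be uniform on a random set of $h=\lfloor(1-\epsilon)k/\gamma\rfloor$ profiles, so that $S\ge\epsilon$. Suppose infections have been seen in $d$ distinct profiles. For any other profile, the posterior mean of $p_j$ is $(h-d)/(h(k-d))\le1/k<\gamma q_j$, so treating it does not help on average. The $d$ seen profiles save at most $d/h$. Hence every learned scheme has expected relative saving at most $n\pi/h$.

## 3 Thresholds and a Test

### 3.1 Solving for the Thresholds

Fix $r\ge2$, and write $a(t)=\coth t\cosh((r-1)t)$ and $b(t)=\sinh((r-1)t)$. The objective in (1) is $a^2+b^2/(\gamma-1)$. It diverges at both ends of $(0,\infty)$, so it has a minimizer $t_*$. It increases strictly with $r$, and $a(t)>r-1$. Hence $\epsilon_r$ decreases strictly to $0$. It is also continuous in $\gamma$.

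We construct a polynomial, used by the test, and a pair of measures, used by the lower bound.

**The polynomial.** Let $T_s$ be the Chebyshev polynomials. For real $A,B$ consider the Bernstein–Szegő type polynomial
$$f_{A,B}(u):=\Big(\frac{A+B}2\,T_r(\sqrt u)+\frac{A-B}2\,T_{r-2}(\sqrt u)\Big)^2 ,$$
which has degree at most $r$ in $u$. The addition formulas give
$$f_{A,B}(\cos^2\theta)=\Big(\mathrm{Re}\big[(A\cos\theta+\mathrm iB\sin\theta)e^{\mathrm i(r-1)\theta}\big]\Big)^2,\tag{3}$$
$$f_{A,B}(\cosh^2t)=\sinh^2t\,\big(Aa(t)+Bb(t)\big)^2.\tag{4}$$
By (3),
$$0\le f_{A,B}(u)\le A^2u+B^2(1-u),\qquad u\in[0,1].\tag{5}$$

Now fix $A=\epsilon_ra(t_*)$ and $B=\epsilon_rb(t_*)/(\gamma-1)$, and write $f=f_{A,B}$. It has degree exactly $r$. The function $Aa+Bb$ equals $1$ at $t_*$, and its derivative vanishes there by the first-order condition in (1). It is convex, because $b$ is convex and $a$ is a product of log-convex functions. So $Aa+Bb\ge1$. Using (4),
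$$f(u)\ge(u-1)_+\quad(u\ge0),\qquad A^2+(\gamma-1)B^2=\epsilon_r.\tag{6}$$

**The measures.** We claim there are finitely supported positive measures $\mu$ on $[0,1]$ and $\nu$ on $[0,\infty)$ with
$$\int d\mu=\gamma,\quad \int u\,d\mu=1,\quad \int u^i\,d(\nu-\mu)=0\ \ (0\le i\le r),\quad \int(u-1)_+\,d\nu=\epsilon_r.\tag{7}$$

As $\theta$ increases from $0$ to a right angle, the argument of the complex number in (3) increases continuously from $0$ to $r$ right angles. So there are nodes $1=u_0>u_1>\dots>u_r=0$ at which $f$ attains the upper bound in (5) for even $i$ and vanishes for odd $i$.

Let $v=\cosh^2t_*$. Lagrange interpolation gives weights $c_i>0$ such that
$$g(v)=\sum_{i=0}^r(-1)^ic_i\,g(u_i)\qquad\text{whenever }\deg g\le r.$$
Put $M_1=\sum_{i\text{ even}}c_iu_i$ and $M_2=\sum_{i\text{ even}}c_i(1-u_i)$. Applying the formula to $f_{A',B'}$ and using (4) and (5),
$$(v-1)\big(A'a(t_*)+B'b(t_*)\big)^2\le A'^2M_1+B'^2M_2\qquad\text{for all }A',B',$$
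with equality at $(A,B)$. The gradients of the two sides therefore agree there. This gives $M_1=(v-1)/\epsilon_r$ and $M_2=(\gamma-1)M_1$. Hence (7) holds for
$$\mu=\frac1{M_1}\sum_{i\text{ even}}c_i\delta_{u_i},\qquad \nu=\frac1{M_1}\Big(\delta_v+\sum_{i\text{ odd}}c_i\delta_{u_i}\Big).$$

For $r=1$, take $\mu=\gamma\delta_{1/\gamma}$ and $\nu=v^{-1}\delta_v+(\gamma-v^{-1})\delta_0$ with $v>1$. These satisfy (7) with $\epsilon_1$ replaced by $1-1/v$, which can be arbitrarily close to $1$.

### 3.2 Estimating a Reciprocal

The test will divide by the frequency of a profile, even when most profiles have never been seen. For an integer $D\ge1$ define
$$h(i):=\frac{1+(-1)^i\binom D{i+1}}{i+1},\qquad i=0,1,\dots$$
We claim that for $Z\sim\mathrm{Poisson}(\lambda)$ and every $\lambda>0$,
$$|\lambda\,\mathsf Eh(Z)-1|\le(\lambda D)^{-1/4},\qquad \mathsf{Var}(\lambda h(Z))\le e^{8D}/\lambda.\tag{8}$$

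Direct summation gives $\lambda\mathsf Eh(Z)=1-e^{-\lambda}L_D(\lambda)$, where $L_D(\lambda)=\sum_i\binom Di(-\lambda)^i/i!$ is the Laguerre polynomial. We use two classical facts about the Bessel function $J_0$ (Szegő 1975, Theorems 5.4 and 7.31.2):
$$e^{-\lambda}L_D(\lambda)=\frac1{D!}\int_0^\infty e^{-t}t^DJ_0(2\sqrt{\lambda t})\,dt,\qquad |J_0(x)|\le x^{-1/2}.$$
The mean of $1/t$ under the density $e^{-t}t^D/D!$ is $1/D$. Jensen's inequality now yields the first claim.

For the second, we have
$$|h(i+1)-h(i)|\le\frac{2^{D+2}(D+1)}{(i+1)(i+2)}.$$
This follows from $|h(i)|\le2^{D+1}/(i+1)$ when $i<D$, and from $h(i)=1/(i+1)$ when $i\ge D$. Also,
$$\mathsf E\frac1{(Z+1)^2(Z+2)^2}\le\mathsf E\frac6{(Z+1)(Z+2)(Z+3)(Z+4)}\le\frac6{\lambda^4}.$$
The Poisson Poincaré inequality $\mathsf{Var}\,h(Z)\le\lambda\,\mathsf E(h(Z+1)-h(Z))^2$ completes the proof of (8).

### 3.3 A Two-Step Test

Assume $\epsilon>\epsilon_r$, and set $\Delta=\epsilon-\epsilon_r$ and $\eta=\Delta/(4(1+B^2))$. Define
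$$y_j=\gamma q_j+\frac\eta k,\qquad u_j=\frac{p_j}{y_j},\qquad F=\sum_jy_jf(u_j)\ge0 .$$
Under $H_0$ every $u_j\le1$. So (5) and (6) give
$$F\le\epsilon_r+B^2\eta\le\epsilon_r+\Delta/4\ \text{ under }H_0,\qquad F\ge S-\eta\ge\epsilon-\Delta/4\ \text{ under }H_1.\tag{9}$$

We will choose a small constant $\kappa\in(0,1)$ and then a large constant $C_*$. For a parameter $w$ with $1\le w\le \ln k/(2r(C_*+1))$, put
$$m=k^{1-1/r}e^{C_*w},\qquad N=k/w.\tag{10}$$
Then $m\le k$ and $N/m\ge k^{1/(2r)}$.

Take a Poisson($m$) number of infected records, with counts $I_j\sim\mathrm{Poisson}(mp_j)$. Take also $r-1$ independent batches of Poisson($N$) uninfected records. To each of their counts add an independent Poisson variable of mean $\eta N/(\gamma k)$. This produces independent counts
$$Z_{j1},\dots,Z_{j,r-1}\sim\mathrm{Poisson}(\lambda_j),\qquad \lambda_j=Ny_j/\gamma\ge\eta/(\gamma w).$$
Let $W_{jl}=(N/\gamma)h(Z_{jl})$, with $D=\lceil\gamma w/(\eta\kappa^4)\rceil$. By (8),
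$$|y_j\mathsf EW_{jl}-1|\le\kappa,\qquad \mathsf{Var}(y_jW_{jl})\le e^{C_2w}/(ky_j).\tag{11}$$
Here and below, $C_2,C_3,C_4$ may depend on $\kappa$ but not on $C_*$.

Write $f(u)=\sum_sf_su^s$ and $(I)_s=I(I-1)\cdots(I-s+1)$. The test is as follows.

- **Step 1.** Reject $H_0$ if $I_j\ge4r+wZ_{j1}$ for some $j$.
- **Step 2.** Otherwise, reject $H_0$ if $\hat F>\epsilon_r+\Delta/2$, where
$$\hat F=f_0(\gamma+\eta)+f_1+\sum_j\sum_{s=2}^rf_s\,\frac{(I_j)_s}{m^s}\,W_{j1}\cdots W_{j,s-1}.$$

**Analysis of Step 1.** Under $H_0$, let $e^t=N/(2\gamma m)$, so that $t\ge1$ for large $k$. Since $p_j\le y_j$,
$$\mathsf Ee^{t(I_j-wZ_{j1})}\le\exp\big(\lambda_j/2-\lambda_j(1-e^{-1})\big)\le1 .$$
Step 1 therefore rejects with probability at most $ke^{-4rt}\le(2\gamma)^{4r}/k$.

Next put $C_1=200r/\eta$, and suppose some profile has $u_j>C_1k/m$. Then $mp_j>C_1ky_j\ge200r$. Chebyshev's inequality gives $I_j\ge mp_j/2$ with probability at least $0.99$. Markov's inequality gives $wZ_{j1}\le40ky_j$ with probability at least $0.975$. Since $mp_j/2\ge4r+40ky_j$, Step 1 rejects with probability at least $0.95$.

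It remains to analyze $\hat F$ under the condition
$$u_j\le C_1k/m\quad\text{for all }j,\tag{12}$$
which holds automatically under $H_0$.

**Analysis of Step 2.** Since $f$ is nonnegative on $[0,\infty)$ and has degree $r$,
$$\sum_jy_j(1+u_j)^r\le C(1+F).$$
We have $\mathsf E(I_j)_s=(mp_j)^s$, so (11) gives $|\mathsf E\hat F-F|\le C\kappa(1+F)$, with $C$ independent of $\kappa$. Choose $\kappa$ so that this is at most $\Delta(1+F)/20$.

By (11) and $ky_j\ge\eta$, the product $y_j^{s-1}W_{j1}\cdots W_{j,s-1}$ has second moment at most $e^{C_3w}$ and variance at most $e^{C_3w}/(ky_j)$. It is independent of $I_j$, and
$$\mathsf{Var}\,(I_j)_s=\sum_{i=1}^s\binom si^2i!\,(mp_j)^{2s-i}.$$
Distinct profiles are independent, so
$$\mathsf{Var}\,\hat F\le Ce^{C_3w}\sum_jy_j(1+u_j)^r\Big[\frac{(1+u_j)^r}k+\sum_{i=1}^r\frac{(1+u_j)^{r-i}}{y_j^{i-1}m^i}\Big].$$
By (12) and $y_j\ge\eta/k$, each term in the bracket is at most $Ck^{r-1}/m^r=Ce^{-rC_*w}$. Hence
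$$\mathsf{Var}\,\hat F\le e^{(C_4-rC_*)w}(1+F).$$
For $C_*$ large enough, Chebyshev's inequality gives $|\hat F-F|\le\Delta(1+F)/10$ with probability at least $0.95$.

On this event, (9) gives $\hat F\le\epsilon_r+\Delta/4+\Delta/5$ under $H_0$, and $\hat F\ge\epsilon-\Delta/4-\Delta/5$ under $H_1$. Both error probabilities of the test are therefore at most $0.05+o(1)$.

**The number of records.** Given $n$ records, use a Poisson($n/2$) number of them, which is possible with probability $1-o(1)$. By thinning, we can run the test if $n\pi\ge2m$ and $n(1-\pi)\ge2rN$. Put
$$z:=\pi k^{1/r},\qquad n_r:=\frac k{(1-\pi)\ln(1+z)},\qquad w=\max\Big\{1,\frac{\ln(1+z)}{4(C_*+1)}\Big\}.$$
This $w$ is in the allowed range for large $k$, and $N\le Ck/\ln(1+z)$. Moreover,
$$\frac m\pi=\frac{ke^{C_*w}}z\le \frac{Ck}{\ln(1+z)}.$$
For $w=1$ this holds because $\ln(1+z)\le z$. For $w>1$ it holds because $z\ge1$ and $e^{C_*w}\le(1+z)^{1/4}$. We have proved that
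$$\epsilon>\epsilon_r\quad\Longrightarrow\quad n^*\le Cn_r.\tag{13}$$

## 4 Lower Bounds and the Optimal Sample Size

Now assume $\epsilon<\epsilon_{r-1}(\gamma)$, with $r\ge2$. We show that $n=\lfloor cn_r\rfloor$ records do not suffice if $c>0$ is small. The constants $C$ in this section do not depend on $c$. Note that both $n\pi$ and $n(1-\pi)$ tend to infinity with $k$, uniformly in $\pi$.

Fix $\epsilon'\in(\epsilon,\epsilon_{r-1}(\gamma))$. By continuity we can choose $\gamma'\in(1,\gamma)$, and then $\xi\in(0,1)$, such that
$$\epsilon_{r-1}(\gamma')>\epsilon',\qquad \gamma'+\xi<\gamma,\qquad \frac{\epsilon'+\gamma'}{1+\xi}-\gamma>\epsilon.\tag{14}$$

### 4.1 Reduction to a Single Profile

Consider positive measures $\mu^*,\nu^*$ on $[0,C\ln^2k]^2$ with the same total mass $G\in[1,\gamma+1]$. Call them *admissible* if:

- $\mu^*$ is supported on the cone $\{x\le y\}$;
- under both measures, $\int x\in[1,1+\xi]$ and $\int y\in[\gamma',\gamma'+\xi]$;
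- $\int(x-y)_+\,d\nu^*\ge\epsilon'$.

Draw $k$ i.i.d. points $(x_j,y_j)$ from $\mu^*/G$ or from $\nu^*/G$. With $\bar x=\sum_jx_j$ and $\bar y=\sum_jy_j$, set $p_j=x_j/\bar x$ and $q_j=y_j/\bar y$. Then
$$p_j-\gamma q_j=\frac{x_j-y_j}{\bar x}-\Big(\gamma-\frac{\bar y}{\bar x}\Big)q_j.$$
By Chebyshev's inequality, each of $\bar x$, $\bar y$ and $\sum_j(x_j-y_j)_+$ is within $o(k)$ of its mean with probability $1-o(1)$. On that event (14) gives $\bar y/\bar x<\gamma$. Hence $S=0$ under $\mu^*$, while under $\nu^*$,
$$S\ge\frac{\sum_j(x_j-y_j)_+}{\bar x}-\gamma+\frac{\bar y}{\bar x}>\epsilon .$$

Let $\alpha=8(\gamma+1)n\pi/k$ and $\beta=8(\gamma+1)n(1-\pi)/k$. Suppose we observe, for each $j$, independent Poisson counts with means $\alpha x_j$ and $\beta y_j$. Listed in random order, these are i.i.d. samples from $p$ and from $q$. With probability $1-o(1)$ their sizes exceed $2n\pi$ and $2n(1-\pi)$. We can then simulate $n$ records, up to an event of probability $o(1)$, by drawing the labels ourselves.

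A valid test for (2) would thus distinguish the two priors with total error at most $1/2+o(1)$. This is impossible if $kV\le1/4$, where $V$ is the total variation distance between the two laws of the counts of one profile.

Expanding the exponentials in the Poisson probabilities gives
$$V\le\sum_{i,l\ge0}\frac{(2\alpha)^i(2\beta)^l}{i!\,l!}\Big|\int x^iy^l\,d(\nu^*-\mu^*)\Big|.\tag{15}$$
If one coordinate equals $1$ under both measures, its count carries no information. Then (15) holds with the corresponding parameter, $\alpha$ or $\beta$, set to zero. It remains to find admissible pairs with $kV\le1/4$.

### 4.2 Matching Moments with Little Mass

Let $H\ge1$, let $D\ge2$ be an integer, and put $R=1+(H+1)D^2$. We claim that for each $2\le s\le D$ there is a signed measure $\sigma_s$ on $[0,R]$ with
$$\int y^l\,d\sigma_s=\mathbf 1\{l=s\}\quad(0\le l\le D),\qquad \int(1+y)\,d|\sigma_s|\le3e^2H^{1-s}.\tag{16}$$

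We use Bernstein's lemma: a polynomial of degree at most $D$, bounded by $1$ on $[-1,1]$, is bounded by $e^{D\rho}$ on and inside the ellipse with foci $\pm1$ and semi-major axis $\cosh\rho$.

Let $g$ have degree at most $D$, with $|g(y)|\le1+y$ on $[0,R]$. The polynomial $g_1(y)=(g(y)-g(0))/y$ is bounded by $3$ on $[1,R]$. Map $[1,R]$ affinely onto $[-1,1]$. The complex circle $|y|=H$ lands within distance $2/D^2$ of an endpoint, and hence inside the ellipse with $\rho=2/D$. So $|g_1|\le3e^2$ on that circle.

By Cauchy's estimate, the coefficient of $y^s$ in $g$ is at most $3e^2H^{1-s}$ in absolute value. Extend this coefficient functional to $C[0,R]$, with the norm $\sup|g(y)|/(1+y)$, by the Hahn–Banach theorem. The Riesz representation of the extension is the measure in (16).

### 4.3 Three Regimes

In regimes (a) and (b), let $\mu,\nu$ be the measures of Section 3.1 for the parameters $r-1$ and $\gamma'$. When $r=2$, choose $v$ with $1-1/v\ge\epsilon'$. Both measures are supported on $[0,v]$, and the numbers $\Lambda_i:=\int u^i\,d(\nu-\mu)$ vanish for $i<r$.

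**(a) $\pi\le1/2$ and $z\le1$.** Take $\mu^*=\mu\otimes\delta_1$ and $\nu^*=\nu\otimes\delta_1$, which are admissible. Here $q$ is uniform. We have $\alpha k^{1/r}\le Ccz/\ln(1+z)\le Cc$. So (15), with $\beta$ set to zero, gives
$$kV\le Ck\sum_{i\ge r}\frac{(2\alpha v)^i}{i!}\le Ck\alpha^r\le Cc^r.$$

**(b) $\pi\le1/2$ and $z>1$.** We add a few heavier profiles that cancel further moments. Let $D=\lceil4r\ln(1+z)\rceil$.

By Bernstein's lemma, a polynomial of degree at most $s$ that is bounded by $1$ on $[0,1]$ is bounded by $(4v)^s$ on $[0,v]$. The Hahn–Banach argument above therefore gives a signed measure $\tau_s$ on $[0,1]$ with
$$\int\theta^i\,d\tau_s=\Lambda_i\quad(0\le i\le s),\qquad \|\tau_s\|\le2\gamma(4v)^s.$$
Let $\Sigma$ be the image of $\sum_{s=r}^D\tau_s\otimes\sigma_s$ under the map $(\theta,y)\mapsto(\theta y,y)$. It is supported on the cone $\{x\le y\le R\}$. Choosing the constant $H\ge v$ large enough,
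$$\int(1+y)\,d|\Sigma|\le6e^2\gamma\sum_{s\ge2}(4v)^sH^{1-s}\le\xi.$$
Its moments are
$$\int x^iy^l\,d\Sigma=\sum_{s=r}^D\int\theta^i\,d\tau_s\int y^{i+l}\,d\sigma_s .$$
If $i<r$, this equals $0=\Lambda_i$ for *every* $l$. If $i\ge r$ and $i+l\le D$, only $s=i+l$ contributes, and it equals $\Lambda_i$.

Put $\mu^*=\mu\otimes\delta_1+\Sigma^+$ and $\nu^*=\nu\otimes\delta_1+\Sigma^-$, where $\Sigma^\pm$ are the positive and negative parts of $\Sigma$. These are admissible. The only terms that survive in (15) have both $i\ge r$ and $i+l>D$. Hence
$$V\le C(2\alpha R)^r\sum_{d>D-r}\frac{(2(\alpha+\beta)R)^d}{d!}\le C(\alpha R)^r\exp\big(-D+2e(\alpha+\beta)R\big).$$
Now $\alpha+\beta\le Cc/D$ and $R\le CD^2$, so for small $c$ the exponent is at most $-D/2$. Also $\alpha k^{1/r}\le Ccz$. Therefore
$$kV\le C(cz)^rD^{2r}e^{-D/2}\le C(cz)^re^{-D/4}\le Cc^r.$$

**(c) $\pi>1/2$.** Here $\beta\le Cc/\ln k$. We hold $x=1$ and vary $y$. Put
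$$v=\frac{\gamma'}{1-\epsilon'},\qquad \mu=\delta_{\gamma'},\qquad \nu=\epsilon'\delta_0+(1-\epsilon')\delta_v .$$
The numbers $\Lambda_s:=\int(y-1)^s\,d(\nu-\mu)$ vanish for $s=0,1$ and satisfy $|\Lambda_s|\le2v^s$.

Take $D=\lceil4\ln k\rceil$, and let $\Sigma$ be the measure $\sum_{s=2}^D\Lambda_s\sigma_s$ translated to $[1,R+1]$. For a large constant $H\ge v$, (16) gives $\int y\,d|\Sigma|\le\xi$. The measures
$$\mu^*=\delta_1\otimes(\mu+\Sigma^+),\qquad \nu^*=\delta_1\otimes(\nu+\Sigma^-)$$
are admissible, and their moments in $y$ agree up to order $D$. So (15), with $\alpha$ set to zero, gives for small $c$
$$kV\le Ck\exp\big(-D+2e\beta(R+1)\big)\le Cke^{-D/2}\le C/k.$$

In each regime $kV\le1/4$ once $c$ is small and $k$ is large. This completes the lower bound, and we can state the main result.

**Theorem 1.** *Fix $\gamma>1$, $\epsilon\in(0,1)$ and an integer $r\ge2$, and let the thresholds be given by (1). There are positive constants $c,C,k_0$, depending only on $\gamma,\epsilon,r$, such that the following hold for all $k\ge k_0$ and every known $\pi\in(0,1)$.*

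*(i) If $\epsilon>\epsilon_r(\gamma)$, then*
$$n^*\le \frac{Ck}{(1-\pi)\ln(1+\pi k^{1/r})}.$$

*(ii) If $\epsilon<\epsilon_{r-1}(\gamma)$, then*
$$n^*\ge \frac{ck}{(1-\pi)\ln(1+\pi k^{1/r})}.$$

*(iii) Suppose $q$ is known. If $\epsilon>\epsilon_r(\gamma)$, then $Ck^{1-1/r}$ samples from $p$ suffice for (2). If $\epsilon<\epsilon_{r-1}(\gamma)$ and $q$ is uniform, then $ck^{1-1/r}$ samples are necessary.*

*(iv) Suppose instead that $\gamma\in(0,1)$ is fixed, so that treating everyone is the base policy, and that $\pi\le1/2$. Then for every fixed $\epsilon\in(0,1)$ and large $k$, $n^*$ has order $k/(\pi\ln k)$, with constants depending only on $\gamma$ and $\epsilon$.*

Part (i) is (13), and part (ii) was just proved.

For the upper bound in (iii), run the test with $w=1$ and simulate the uninfected records from $q$. The lower bound is regime (a), with the number of samples in place of $n\pi$. There $q$ is uniform and the uninfected records carry no information.

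For (iv), note that $S=\sum_j(q_j-p_j/\gamma)_+$. Exchanging the two labels replaces $(\pi,\gamma)$ by $(1-\pi,1/\gamma)$. Now apply (i) with any $r$ such that $\epsilon_r(1/\gamma)<\epsilon$, and (ii) with $r=2$. $\square$

Part (iii) has a reading outside the hospital model. For uniform $q$, the quantity $S$ is the total variation distance from $p$ to the distributions with min-entropy at least $\ln(k/\gamma)$. Testing this property therefore takes $\Theta(k^{1-1/r})$ samples when $\epsilon_r(\gamma)<\epsilon<\epsilon_{r-1}(\gamma)$.

## 5 Numerical Values of the Thresholds

For $r=2$, substituting $s=\sinh^2t$ in (1) gives
$$\epsilon_2(\gamma)=\frac1{2+2\sqrt{\gamma/(\gamma-1)}},$$
which agrees with the mean–variance bound of Scarf (1958). Table 1 lists further values, rounded from the one-dimensional minimization in (1).

**Table 1:** The threshold $\epsilon_r(\gamma)$. Any fixed larger saving is detectable from the stated order of infections when $\pi\le k^{-1/r}$, and no fixed smaller saving is.

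| $r$ | Infections | $\gamma=1.25$ | $\gamma=2$ | $\gamma\to\infty$ |
|---|---|---|---|---|
| 2 | $k^{1/2}$ | 15.5% | 20.7% | 25.0% |
| 3 | $k^{2/3}$ | 6.4% | 8.0% | 9.0% |
| 4 | $k^{3/4}$ | 3.5% | 4.1% | 4.4% |
| 5 | $k^{4/5}$ | 2.2% | 2.5% | 2.6% |

The thresholds increase with $\gamma$. Sanabria and Yao report a saving of about 17%, which exceeds $\epsilon_3(\gamma)$ for every $\gamma>1$. A saving of that size is thus detectable from order $k^{2/3}$ infections when $\pi\le k^{-1/3}$. This compares orders of growth; it is not a sample-size recommendation for their data.

## 6 Concluding Remarks

For fixed $\gamma>1$, a fixed saving off the thresholds, and rare enough infections, the $k/\pi$ records called for by the uniform deviation bound can be cut by a factor of order $k^{1/r}$ when the aim is to decide whether targeting pays. They can be cut no further. When treating everyone is the base policy and $\pi\le1/2$, only a factor of order $\ln k$ can be gained. With many uninfected records, evidence of a high-risk group is therefore much cheaper than evidence of a low-risk group.

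Two cases remain open. At $\epsilon=\epsilon_r(\gamma)$ exactly, Theorem 1 places $n^*$ only between the orders $n_r$ and $n_{r+1}$. Also, our constants are not uniform as $\epsilon$ approaches a threshold or zero, or as $\gamma$ approaches one. It would be interesting to describe how one step of the staircase passes into the next.
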